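# Worst-Case Complexity of Derivative-Free Optimization with Hidden $\ell_1$ Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth non-convex function of $n$ variables can be brought to $\epsilon$-stationarity with $\mathcal O(n\epsilon^{-2})$ function values. If a term $\|Ax-b\|_1$ is added and only the value of the sum is observed, general methods for weakly convex functions have bounds of order $n^2\epsilon^{-2}$ (up to logarithms) or $n\epsilon^{-4}$.

We prove that such a term costs nothing to leading order. Given bounds $\rho$ on the curvature of the smooth part, $\Delta$ on the initial gap, and $\Lambda$ on the sum of the row norms of $A$, a randomized method gets within $\epsilon/\rho$ of an $\epsilon$-stationary point, with probability $9/10$, using $\mathcal O(n\rho\Delta\epsilon^{-2})+o(\epsilon^{-2})$ exact function values. The method knows neither $A$, nor $b$, nor a smoothing function, and the bound is independent of the number of rows. The result extends to arbitrarily long sums of convex Lipschitz terms from a known finite-dimensional family.

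The general method needs an exponential amount of auxiliary computation. For $\ell_1$ terms and a bounded level set we give a version with polynomial arithmetic cost, which loses a logarithm in the leading term and depends logarithmically on the number of rows.

**Keywords:** derivative-free optimization, worst case complexity, non-smooth, non-convex, Bregman divergence, multiplicative weights

## 1 Introduction

We study the minimization over $\mathbb R^n$ of

$$f(x)=\phi(x)+\|Ax-b\|_1, \tag{1}$$

where $\phi$ may be non-convex, $\nabla\phi$ is Lipschitz continuous with constant $\rho>0$, and $A$ has rows $a_1,\dots,a_m$. The only access to the problem is an oracle returning the exact scalar $f(x)$.

Garmanjani and Vicente [8] analyzed direct search applied to a known smoothing function of a non-smooth objective. Their bound, about $n^{5/2}\epsilon^{-3}$ evaluations, is one order in $\epsilon$ worse than in the smooth case. In their conclusions they single out (1) and its $\ell_\infty$ analogue (see also [2]) as simple cases for which they had no direct-search bound without smoothing. Behind that remark lies a more basic question: *how many more function values does the non-smooth term really cost?* We show that, as $\epsilon\to0$, it costs at most an absolute constant factor, even when it is hidden and arbitrarily long.

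Stationarity is measured with the Clarke subdifferential $\partial f$.

**Definition 1.1** *A point $x$ is nearly $\epsilon$-stationary if some $\hat x$ satisfies $\|\hat x-x\|\le\epsilon/\rho$ and $\operatorname{dist}(0,\partial f(\hat x))\le\epsilon$.*

The second condition says that $f^\circ(\hat x;v)\ge-\epsilon$ for all unit vectors $v$, which is the criterion proposed in [8, Section 3]. Our main result is the following.

**Theorem 1.1** *Let $f$ be given by (1), with $\sum_i\|a_i\|\le\Lambda$ and $f(x_0)-\inf f\le\Delta$. Assume that $\rho,\Lambda,\Delta$ are known and that $0<\epsilon\le\min\{\Lambda,\sqrt{\rho\Delta}\}$.*

*(i) For each $\theta\in[0,1]$, a randomized method returns, with probability at least $9/10$, a nearly $\epsilon$-stationary point after*

$$\mathcal O\left(\min\{\theta^{-1},\ell\}\;\frac{n\rho\Delta}{\epsilon^2}\;+\;\ell^5\,n\left(\frac{n\Lambda}{\epsilon}\right)^{1+\theta}\right) \tag{2}$$

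*evaluations of $f$, where $\ell=\log(3n\Lambda\rho\Delta/\epsilon^3)$.*

*(ii) Suppose that one also knows an upper bound $m$ on the number of rows and a radius $R_0\ge\epsilon/\rho$ such that $f(x)\le f(x_0)$ implies $\|x-x_0\|\le R_0$. Then the same guarantee is achieved with*

$$\tilde{\mathcal O}\left(\frac{n\rho\Delta}{\epsilon^2}+\frac{n^2(\Lambda+n\rho R_0)}{\epsilon}\right)$$

*evaluations and a number of real arithmetic operations polynomial in this quantity.*

With $\theta=1/2$, the bound (2) is $\mathcal O(n\rho\Delta\epsilon^{-2})+o(\epsilon^{-2})$, uniformly in $A$, $b$, and $m$. Its leading term is the bound for finite-difference steepest descent on smooth functions. With $\theta=0$, it is $\tilde{\mathcal O}(n\rho\Delta\epsilon^{-2})$ as soon as $\epsilon\le\rho\Delta/(n\Lambda)$.

Our method uses coordinate stencils and a sufficient decrease test, but its trial points come from a model. We therefore answer the question for derivative-free methods in general, and claim nothing for methods that only poll.

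Section 2 reviews earlier bounds and Section 3 describes the obstacles to improving them. The method is stated in Section 4 and analyzed in Sections 5 and 6. Section 7 derives a general theorem containing part (i), Section 8 proves part (ii), and Section 9 lists what remains open.

Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ also hides powers of logarithms of the problem parameters. Unmarked norms are Euclidean.

## 2 Known complexity bounds

If the oracle reveals the inner map of a composite function, the order $\epsilon^{-2}$ is known. Garmanjani, Júdice, and Vicente [7] obtained it for a trust-region method, and Davar and Grapiglia [4] proved a bound of order $n\epsilon^{-2}$ for $\ell_1$ and minimax problems. These methods observe every residual, whereas we observe one number.

With a scalar oracle, one can use the fact that (1) is weakly convex. The proximal point method then solves $\mathcal O(\rho\Delta\epsilon^{-2})$ convex subproblems. Each takes $\tilde{\mathcal O}(n^2)$ values by the methods of Protasov [19] or Lee, Sidford, and Vempala [12], for a total of $\tilde{\mathcal O}(n^2\rho\Delta\epsilon^{-2})$. This is the best earlier bound of order $\epsilon^{-2}$ that we know to hold uniformly in $m$. Theorem 1.1 improves it by a factor of $n$ for small $\epsilon$.

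First-order results give a similar picture. The cutting plane method of Davis et al. [6] uses about $n\epsilon^{-2}$ *gradients* on weakly convex functions. The subgradient method uses on the order of $\epsilon^{-4}$ gradients [5], which is the optimal dimension-free rate for that class [13]. Zhang and Sra [23] treat unknown piecewise smooth functions, with bounds that grow with the number of pieces.

Lower bounds for smooth functions apply here by taking $A=0$. For every fixed $n\ge6$, randomized methods need $\epsilon^{-2}$ queries up to logarithms [18], so the exponent of $\epsilon$ in our leading term is optimal. Xia and Yuan [21] prove a lower bound of order $n\rho\Delta\epsilon^{-2}$ for exact values, under conditions on the dimension and the accuracy. We do not claim that the second term in (2) is optimal.

## 3 Difficulties in reaching the smooth bound

A general non-smooth convex problem requires nearly $n^2$ function values [11, 22]. To spend only $\mathcal O(n)$ values per proximal step, we will carry information from one subproblem to the next.

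The information we keep concerns the Bregman divergence

$$D_F(z,y)=F(z)-F(y)-\nabla F(y)^\top(z-y)$$

of the non-smooth term. A model with the right divergence up to a small *relative* error is an excellent preconditioner. This is the principle behind relative smoothness [1, 17] and statistical preconditioning [20]. We learn such a model with multiplicative updates of the type introduced by Littlestone [15]. Online learning of curvature was used for smooth problems in [9]. Two obstacles remain in our setting.

First, relative accuracy is not enough at a kink. Let $f(t)=t+W\max\{t,0\}$ near zero, with $W$ large. Suppose that a model is built just to the right of zero and overestimates the kink by a factor $1+\eta$. Its slope on the left is $1-\eta W<0$, so it sees no descent there. We resolve this by building the next model at a point drawn from the Gibbs distribution of the current one. The usual three-point inequality then holds in expectation (Lemma 5.2).

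Second, an underestimate of the divergence is exposed by a failed step, but an overestimate only blocks steps, and so goes unseen. We use independent trials of increasing length, with slightly increasing demands on the decrease. When a long trial succeeds, its point exposes the error that held back the shorter ones. With high probability, this error is large enough to pay for the time spent (Lemma 6.1).

## 4 A derivative-free method with learned divergences

We work with a class of functions larger than (1).

**Assumption 4.1** *One has $f=\phi+h$ and $f(x_0)-\inf f\le\Delta$, where $\nabla\phi$ is $\rho$-Lipschitz. The function $h$ is a finite sum $\sum_i\omega_i\bar g_i$ with $\omega_i\ge0$, $\sum_i\omega_i\le\Lambda$, and $\bar g_i\in\mathcal G$, or a limit of such sums, uniform on bounded sets. Here $\mathcal G$ is a known family of $1$-Lipschitz functions $g$ for which $g+\frac{\rho}{2\Lambda}\|\cdot\|^2$ is convex. The numbers $\rho,\Lambda,\Delta$ are known, and*

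$$K=\Lambda/\epsilon\ge1,\qquad T=\rho\Delta/\epsilon^2\ge1.$$

Replace $f$ by $(\rho/\epsilon^2)f(x_0+(\epsilon/\rho)\,\cdot)$ and each $g\in\mathcal G$ by $(\rho/\epsilon)g(x_0+(\epsilon/\rho)\,\cdot)$. In the algorithms and proofs we may then assume

$$x_0=0,\qquad \rho=\epsilon=1,\qquad \Lambda=K,\qquad \Delta=T.$$

The method uses a *dictionary* $g_1,\dots,g_N\in\mathcal G$. Where all these functions are differentiable at $y$, define $d(z,y)\in\mathbb R^N$ by

$$d_i(z,y)=D_{g_i}(z,y)+\tfrac1{2K}\|z-y\|^2 .$$

Note that $0\le d_i(z,y)\le6$ when $\|z-y\|\le2$.

Given $\theta\in[0,1]$, set

$$V_0=1+3K\log(3KN),\quad \eta=\frac{V_0^{-\theta}}{10},\quad k=\left\lceil\frac{\log(32V_0)}{\log(1/(5\eta))}\right\rceil,\quad J=\left\lceil\log_2\Big(\frac{6V_0}{\eta}+40\sqrt T\Big)\right\rceil .$$

Then $k\le6+\min\{\theta^{-1},\log_2V_0\}$, and in particular $k=\mathcal O(J)$. For $j\ge1$, the required decrease, its increment, and the trial length are

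$$\delta_j=\frac1{16}-\frac1{32j},\qquad c_j=\delta_{j+1}-\delta_j=\frac1{32j(j+1)},\qquad \tau_j=k+2^{j+12}j(j+1).$$

Finally, let $Q$ be any number such that

$$Q\ge Q_0\,nTV_0, \tag{3}$$

where $Q_0$ is a sufficiently large absolute constant, and put $\xi=c_J/8$, $\mu=\xi/n$, and $\alpha=Q^{-9}$. Thus $J=\mathcal O(\log Q)$, $\xi\ge Q^{-1}$, and $\mu\ge Q^{-2}$.

At a current iterate $x$, let $B$ be the closed unit ball centered at $x$ and let

$$G(y)=f(y)+\|y-x\|^2 .$$

An *anchor* is a point $y\in B$ together with $G(y)$ and the vector $s$ of forward differences $s_l=(G(y+\alpha e_l)-G(y))/\alpha$. It costs $n+1$ evaluations. For an anchor $y$ and a point $z\in B$, define

$$\hat D(z,y)=G(z)-G(y)-s^\top(z-y),\qquad D^-=\hat D-2\|z-y\|^2-\xi,\qquad D^+=\hat D+\xi .$$

Positive weights $w\in\mathbb R^N$ are updated by two operations, in which $d$ and $D^\pm$ are evaluated at $(z,y)$.

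- **Raise at $(z,y)$.** If $D^->w^\top d$, multiply each $w_i$ by $1+\eta d_i/6$. The *gain* is $(1+\eta)D^--w^\top d$.
- **Lower at $(z,y)$.** If $w^\top d>(1+5\eta)D^+$, multiply each $w_i$ by $1-\eta d_i/6$. The *gain* is $w^\top d-(1+5\eta)D^+$.

Gains are computed with the weights before the update. If the test fails, the weights are unchanged and the gain is zero.

**Algorithm 4.1 (Trial of level $j$ from $(x,w)$)**

**Initialization.** Set $w^0=w$ and draw the anchor $y_0$ uniformly from $B$.

**For** $t=0,\dots,\tau_j-1$

1. **Model step:** With $s_t$ the difference vector at $y_t$, form the convex function
$$M_t(v)=G(y_t)+s_t^\top(v-y_t)+2\|v-y_t\|^2+(w^t)^\top d(v,y_t).$$
Find $v_t\in B$ with $M_t(v_t)\le\min_BM_t+\xi$.
2. **Sufficient decrease:** If $G(v_t)\le f(x)-\delta_j$, declare the trial successful and return $v_t$.
3. **Weight update:** Raise $w^t$ at $(v_t,y_t)$, obtaining $w^{t+1}$ and a gain $\gamma_t$.
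4. **New anchor:** Draw $y_{t+1}$ from the density on $B$ proportional to $\exp(-M_t/\mu)$.

We call $(w^t,y_t,s_t)$ a *state* of the trial. Its *score* at $z\in B$ is

$$S_t(z)=\gamma_0+\dots+\gamma_{t-1}+\beta_t(z),$$

where $\beta_t(z)$ is the gain of lowering $w^t$ at $(z,y_t)$. Once $G(z)$ is known, scores require no further evaluations.

**Algorithm 4.2 (Main method)**

**Initialization.** Set $x=0$ and $w=(1/N,\dots,1/N)$.

**Repeat**

1. **Trials:** For $j=1,\dots,J$, run $j$ independent trials of level $j$, all from the same $(x,w)$. Stop at the first successful trial and call its point $z$. If none succeeds, terminate and return $x$.
2. **Update:** Among the states produced in Step 1, select one with the largest score at $z$. Lower its weights at $(z,y_t)$ and take the result as the new $w$. Set $x=z$.

Each successful iteration decreases $f$ by at least $1/32$. Hence there are at most $32T+1$ iterations, and all evaluations take place in

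$$\Omega=\{y:\ \|y-x\|\le2\text{ for some }x\text{ with }f(x)\le f(0),\ \|x\|\le32T\}.$$

The number of anchors used by levels $1,\dots,j$ of one iteration is at most

$$C_j=\sum_{i\le j}i(\tau_i+1)=\mathcal O(j^2k+j^32^j). \tag{4}$$

The analysis requires the dictionary to be rich enough, in the following sense.

**Assumption 4.2** *There exist a function $h^*$ and a vector $w^*\ge0$, both unknown to the method, such that:*

*(a) $h^*$ is $K$-Lipschitz, $h^*+\frac12\|\cdot\|^2$ is convex, and $|h-h^*|\le KQ^{-11}$ on $\Omega$.*

*(b) $\|w^*\|_1\le2K$, and the divergence $D^*$ of $\phi+h^*+\|\cdot\|^2$ satisfies*

$$D^*(z,y)-2\|z-y\|^2-\xi/2\;\le\;(w^*)^\top d(z,y)\;\le\;(1+\eta)\big(D^*(z,y)+\xi/2\big)$$

*for almost every $y\in\Omega$ and every $z\in\Omega$ with $\|z-y\|\le2$.*

## 5 Properties of the weights and the anchors

Assumptions 4.1 and 4.2 and condition (3) are in force in this section and the next. Call an anchor $y$ *accurate* if

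$$D^-(z,y)\le(w^*)^\top d(z,y)\le(1+\eta)D^+(z,y)\qquad\text{for all }z\in B. \tag{5}$$

In particular, $D^+\ge0$ at an accurate anchor. With $\bar w=(1+2\eta)w^*$, we measure the quality of the weights by

$$V(w)=\sum_i\Big(\bar w_i\log\frac{\bar w_i}{w_i}-\bar w_i+w_i\Big)\ge0 .$$

Since $\|\bar w\|_1\le3K$, the initial weights satisfy $V(w)\le V_0$.

**Lemma 5.1** *At an accurate anchor, raising or lowering decreases $V$ by at least $\eta/6$ times the gain. Moreover, $V(w)\le V_0$ implies $\|w\|_1\le4V_0$.*

**Proof.** For $0\le t\le\eta\le1/10$ one has $\log(1+t)\ge(1-\eta/2)t$ and $\log(1-t)\ge-(1+\eta)t$. By (5), raising decreases $V$ by at least

$$\frac\eta6\left[(1-\eta/2)\bar w^\top d-w^\top d\right]\ge\frac\eta6\left[(1+\eta)D^--w^\top d\right].$$

Since $(1+\eta)^2(1+2\eta)\le1+5\eta$, lowering decreases it by at least

$$\frac\eta6\left[w^\top d-(1+\eta)\bar w^\top d\right]\ge\frac\eta6\left[w^\top d-(1+5\eta)D^+\right].$$

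Finally, $\bar w_i\log(2\bar w_i/w_i)\ge\bar w_i-w_i/2$ gives $V(w)\ge\frac12\|w\|_1-3K\log2\ge\frac12\|w\|_1-V_0$. ■

The next lemma replaces the optimality condition of an exact Bregman step. Its error term $n\mu$ is the one familiar from simulated annealing [10].

**Lemma 5.2** *Let $M$ be convex and $L$-Lipschitz on $B$. Let $y$ have density $\pi$ proportional to $e^{-M/\mu}$ on $B$ and zero elsewhere. Then*

$$\mathbb E\,D_M(z,y)\le M(z)-\min_BM+n\mu\qquad\text{for every }z\in B, \tag{6}$$

*and*

$$\int_{\mathbb R^n}|\pi(y+\alpha e_l)-\pi(y)|\,dy\le\alpha(n+2L/\mu),\qquad l=1,\dots,n. \tag{7}$$

**Proof.** The divergence theorem, applied on $B$ to the Lipschitz field $\pi(y)(y-z)$, gives

$$n-\mu^{-1}\,\mathbb E\left[\nabla M(y)^\top(y-z)\right]=\int_{\partial B}\pi(y)\,(y-z)^\top(y-x)\,dS\ge0 .$$

This implies (6). Taking $z=x$ gives $\int_{\partial B}\pi\le n+L/\mu$. Also $\int_B\|\nabla\pi\|\le L/\mu$. The total variation of $\pi$ on $\mathbb R^n$ is therefore at most $n+2L/\mu$, which implies (7). ■

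We now deal with the finite differences, using the fact that they approximate the gradient of a convex function at a random point (as in [12]). Let $G^*=\phi+h^*+\|\cdot-x\|^2$, which is convex, and let $s^*(y)$ be its vector of forward differences. Define the *corrected run* as the run of Algorithm 4.2 in which $s$ is replaced by $\nabla G^*(y)$ whenever $\|s^*(y)-\nabla G^*(y)\|>\xi/8$. It serves only for the analysis.

**Lemma 5.3** *Almost surely, all anchors of the corrected run are accurate and all its weights satisfy $V(w)\le V_0$. With probability at least $39/40$, it coincides with the actual run.*

**Proof.** By Assumption 4.2(a), the forward differences of $G$ and $G^*$ differ in norm by at most $2\sqrt nKQ^{-2}$. Thus, whether or not a correction is made,

$$|\hat D(z,y)-D^*(z,y)|\le2KQ^{-11}+4\sqrt nKQ^{-2}+\xi/4\le\xi/2 .$$

Anchors have densities, so Assumption 4.2(b) yields (5) almost surely. Lemma 5.1 then gives $V(w)\le V_0$ and $\|w\|_1\le4V_0$ throughout.

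At an iterate $x$ one has $\|\nabla\phi(x)\|\le K+\sqrt{2T}$. Otherwise, a step of length $\|\nabla\phi(x)\|-K$ along $-\nabla\phi(x)$ would decrease $f$ by more than $T$. Hence $G$ and $G^*$ are $10KT$-Lipschitz within distance $2$ of $x$. Every model is therefore Lipschitz on $B$ with constant at most $10\sqrt nKT+8+16V_0\le Q$.

By convexity, $0\le s^*_l(y)-\partial_lG^*(y)\le s^*_l(y)-s^*_l(y-\alpha e_l)$. Conditionally on the past, (7) bounds the mean of the right-hand side by $10KT\alpha(n+2Q^3)$. This includes uniformly drawn anchors, for which $M=0$. Summing over $l$,

$$\mathbb E\|s^*(y)-\nabla G^*(y)\|\le Q^4\alpha=Q^{-5}.$$

A given anchor is thus corrected with probability at most $8Q^{-4}$. There are at most $33TC_J\le Q^3$ anchors, so a correction occurs with probability at most $8/Q\le1/40$. ■

## 6 Worst case complexity

The central step is to show that a trial is unlikely to miss a better point unless that point exposes a large error in the weights.

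**Lemma 6.1** *In the corrected run, fix $(x,w)$, a level $j\le J$, and a point $z\in B$ with $G(z)\le f(x)-\delta_{j+1}$. The probability that a trial of level $j$ is unsuccessful and has all its scores at $z$ at most $2^j$ does not exceed $1/4$.*

**Proof.** Let $\mathcal F_t$ be the history of the trial just before $y_{t+1}$ is drawn, and set

$$X_t=2\|z-y_t\|^2+(w^t)^\top d(z,y_t),\qquad r_t=D^-(v_t,y_t)-(w^t)^\top d(v_t,y_t).$$

By Lemma 5.1, $0\le X_t\le32V_0$. The definitions give

$$M_t(z)=G(z)-D^+(z,y_t)+\xi+X_t,\qquad M_t(v_t)=G(v_t)-\xi-r_t .$$

Furthermore,

$$X_{t+1}=D_{M_t}(z,y_{t+1})+(w^{t+1}-w^t)^\top d(z,y_{t+1}).$$

If $r_t\le0$, the last term vanishes and $\gamma_t=0$. If $r_t>0$, it is at most

$$6\|w^{t+1}-w^t\|_1=\eta\,(w^t)^\top d(v_t,y_t)\le\eta D^-(v_t,y_t)=\gamma_t-r_t .$$

In both cases it is at most $\gamma_t-r_t$. Applying (6), with $\min_BM_t\ge M_t(v_t)-\xi$ and $n\mu=\xi$, we obtain

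$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-D^+(z,y_t)+G(z)-G(v_t)+\gamma_t+4\xi .$$

If step $t$ is unsuccessful, then $G(z)-G(v_t)<-c_j$. Since $4\xi\le c_j/2$, in that case

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-D^+(z,y_t)-c_j/2+\gamma_t . \tag{8}$$

We also have $(w^t)^\top d\le(1+5\eta)D^++\beta_t(z)$ at $(z,y_t)$. Considering separately the cases $D^+\ge(w^t)^\top d$ and $D^+<(w^t)^\top d$, we get

$$X_t-D^+(z,y_t)\le8+5\eta X_t+\beta_t(z). \tag{9}$$

Let $\mathcal A_t$ be the event that steps $0,\dots,t-1$ are unsuccessful, that $\beta_i(z)\le2^j$ for all $i<t$, and that $\sum_{i<t}\gamma_i\le2^j$. These events decrease with $t$, and $\mathcal A_{t+1}\in\mathcal F_t$. The event in the statement is contained in $\mathcal A_{\tau_j}$. Put $Y_t=\mathbb E[X_t1_{\mathcal A_t}]$.

From (8) and (9), $Y_{t+1}\le5\eta Y_t+8+2\cdot2^j$. Since $5\eta\le1/2$ and $(5\eta)^kY_0\le1$, it follows that

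$$Y_k\le17+4\cdot2^j .$$

From (8) and $D^+\ge0$,

$$Y_{t+1}\le Y_t-\frac{c_j}2\,\mathbb P(\mathcal A_{t+1})+\mathbb E[\gamma_t1_{\mathcal A_{t+1}}].$$

Sum this over $t=k,\dots,\tau_j-1$ and use $\sum_t\gamma_t1_{\mathcal A_{t+1}}\le2^j$. The result is

$$64\cdot2^j\,\mathbb P(\mathcal A_{\tau_j})=(\tau_j-k)\frac{c_j}2\,\mathbb P(\mathcal A_{\tau_j})\le17+5\cdot2^j\le14\cdot2^j ,$$

which proves the claim. ■

We can now bound the total cost.

**Theorem 6.1** *Let Assumptions 4.1 and 4.2 and condition (3) hold. With probability at least $37/40$, Algorithm 4.2 returns a nearly $\epsilon$-stationary point after*

$$\mathcal O\left(n\min\{\theta^{-1},\log V_0\}\,T+nV_0^{1+\theta}\log^3Q\right)$$

*evaluations of $f$.*

**Proof.** We analyze the corrected run. By Lemma 5.1, selecting a state with score $S$ decreases $V$ by at least $\eta S/6$. Since $0\le V\le V_0$, every score at every $z\in B$ is at most $6V_0/\eta\le2^J$. For the same reason, the scores selected during the whole run sum to at most $6V_0/\eta$.

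*Correctness.* Suppose that $G\ge f(x)-1/16$ on $B$, and let $\hat x$ minimize $f+2\|\cdot-x\|^2$ on $B$. Then $G(\hat x)+\|\hat x-x\|^2\le f(x)$, so $\|\hat x-x\|\le1/4$. Thus $\hat x$ is interior to $B$, $4(x-\hat x)\in\partial f(\hat x)$, and $x$ is nearly $1$-stationary.

Consequently, if $x$ is not nearly $1$-stationary, some $z\in B$ has $G(z)<f(x)-1/16<f(x)-\delta_{J+1}$. All scores are at most $2^J$, so Lemma 6.1 shows that each trial of level $J$ fails with probability at most $1/4$. The probability of ever terminating at such an $x$ is at most $33T\,4^{-J}<1/40$.

*Cost.* Condition on $(x,w)$ at the start of an iteration, and imagine that all its trials are generated in advance, independently. Suppose that the first success occurs at level $j+1\ge2$. Its point $z$ is the first successful point among the trials of level $j+1$, and this is a function of those trials alone. It is therefore independent of the $j$ trials of level $j$. By Lemma 6.1,

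$$\mathbb P\left(\text{first success at level }j+1\text{ and selected score }S\le2^j\right)\le4^{-j}.$$

If instead $S>2^j$, the iteration uses at most $C_{j+1}=\mathcal O(J^3S)$ anchors, by (4). Setting $S=0$ upon termination, the expected number of anchors in the iteration is at most

$$C_1+\sum_{j\ge1}4^{-j}C_{j+1}+\mathcal O(J^3)\,\mathbb E S+C_J\,\mathbb P(\text{termination}).$$

The first two terms are $\mathcal O(k)$. Summing over at most $33T$ iterations, the expected total is

$$\mathcal O\left(kT+J^3V_0/\eta+J^32^J\right)=\mathcal O\left(kT+J^3V_0^{1+\theta}+J^3\sqrt T\right).$$

If $\sqrt T\le V_0^{1+\theta}$, the last term is absorbed by the second. Otherwise $J=\mathcal O(\log(2T))$, and it is absorbed by the first.

Each anchor accounts for at most $n+2$ evaluations. By Markov's inequality, the cost exceeds $40$ times its mean with probability at most $1/40$. Lemma 5.3 transfers the conclusions to the actual run. ■

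## 7 Construction of dictionaries

The size of the dictionary enters Theorem 6.1 only through $\log N$. We can therefore use a fine net of the whole family $\mathcal G$.

**Definition 7.1** *The family $\mathcal G$ has dimension at most $q\ge1$ if, whenever $0<\zeta\le R$, it has a subset of at most $(2R/\zeta)^q$ functions with the following property. On the ball of radius $R$ around $x_0$, every $g\in\mathcal G$ is uniformly within $\zeta$ of a function of the subset plus a constant.*

This property is preserved by the scaling in Section 4.

**Theorem 7.1** *Let Assumption 4.1 hold with $\mathcal G$ of dimension at most $q$, and let $\theta\in[0,1]$. With a dictionary that depends only on the known data, Algorithm 4.2 returns, with probability at least $9/10$, a nearly $\epsilon$-stationary point after*

$$\mathcal O\left(\min\{\theta^{-1},\ell\}\,\frac{n\rho\Delta}{\epsilon^2}+\ell^5\,n\left(\frac{q\Lambda}\epsilon\right)^{1+\theta}\right)$$

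*evaluations of $f$, where $\ell=\log(3nqKT)$.*

**Proof.** Let $Q=C(nqKT)^2$. Take the dictionary given by Definition 7.1 with $R=32T+2$ and $\zeta=Q^{-11}/2$. Then $\log N=\mathcal O(q\log Q)$ and $V_0=\mathcal O(qK\log Q)$. Thus (3) holds if the absolute constant $C$ is large enough.

Approximate $h$ within $K\zeta$ on the ball of radius $R$ by a finite sum as in Assumption 4.1. Replace each term by its representative in the dictionary. This gives $h^*=\text{const}+\sum_iw_i^*g_i$ with $\|w^*\|_1\le K$, satisfying Assumption 4.2(a). Moreover,

$$D^*(z,y)-(w^*)^\top d(z,y)=D_\phi(z,y)+\Big(1-\frac{\|w^*\|_1}{2K}\Big)\|z-y\|^2 .$$

Since $|D_\phi(z,y)|\le\frac12\|z-y\|^2$, this lies between $0$ and $\frac32\|z-y\|^2$. Hence Assumption 4.2(b) holds, and Theorem 6.1 applies. ■

**Proof of Theorem 1.1(i).** Translate so that $x_0=0$, and let

$$\mathcal G_1=\{x\mapsto|u^\top x-c|:\ \|u\|=1,\ c\in\mathbb R\}.$$

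After zero rows are absorbed into $\phi$, the term $\|Ax-b\|_1$ is a combination of members of $\mathcal G_1$ with total weight $\sum_i\|a_i\|$. On the ball of radius $R$, clipping $c$ to $[-R,R]$ changes a member by a constant. Nets of precision $\zeta/(2R)$ for $u$ and $\zeta/2$ for $c$ give at most $(5R/\zeta)^{n+1}$ functions. Theorem 7.1 thus applies with $q=3(n+1)$. ■

Theorem 7.1 covers several other non-smooth terms. We again take $x_0=0$.

**Unknown convex losses.** Let $h(x)=\sum_i\psi_i(a_i^\top x)$, with each $\psi_i$ convex and $1$-Lipschitz. On a bounded interval, a piecewise linear interpolant of $\psi_i$ is a constant plus a nonnegative combination of functions $|t-c|$ with total weight at most one. Hence (2) holds for $\Lambda\ge\sum_i\|a_i\|$, even if the losses are unknown.

**Sums of Euclidean norms.** Let $h(x)=\sum_i\|A_ix-b_i\|$, as in total variation and group penalties. For a standard Gaussian vector $e$, one has $\|v\|=\sqrt{\pi/2}\,\mathbb E|e^\top v|$. Hence (2) holds for $\Lambda\ge\sqrt{\pi/2}\sum_i\|A_i\|_F$.

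**Nonlinear residuals of known form.** Let $h(x)=\sum_i\omega_i|\psi(a_i^\top x)-b_i|$, with weights as in Assumption 4.1 and $\|a_i\|\le1$. Suppose that $\psi$ is known and $1$-Lipschitz, and that $\psi'$ is $(\rho/\Lambda)$-Lipschitz. The net argument above gives $q=3(n+1)$, and (2) holds again.

**The $\ell_\infty$ norm.** For $h(x)=\|Ax-b\|_\infty$ with $m$ known, take $\Lambda\ge\max_i\|a_i\|$. Let $\mathcal G$ consist of the maxima of $2m$ affine functions with slopes in the unit ball. After the largest intercept is subtracted, all intercepts can be clipped to $[-2R,0]$, so $q=6m(n+1)$ suffices. With $\theta=1/2$ the leading term is still $\mathcal O(n\rho\Delta\epsilon^{-2})$, but the second term now depends on $m$.

## 8 A dictionary of polynomial size for $\|Ax-b\|_1$

The nets of Section 7 are exponentially large. Under the hypotheses of Theorem 1.1(ii), we can instead extract a small random sample of rows from function values. Reading a hyperplane from a jump in the gradient is a technique from neural network extraction [3]. Here we need only a sample of the rows, and we assume no separation between them.

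After scaling, write

$$h(x)=\sum_i\omega_i|u_i^\top x-b_i|,\qquad\|u_i\|=1,\qquad\sum_i\omega_i\le K .$$

The set $\Omega$ lies in the ball of radius $R=2+\rho R_0/\epsilon$ around the origin. Let $\sigma=\big(c_0Q^{-11}/(mnR)\big)^2$, where $c_0>0$ is a small absolute constant.

**Algorithm 8.1 (Sampling a row)**

1. Draw independent standard Gaussian vectors $y,e\in\mathbb R^n$. The function $\lambda(t)=f(y+te)+\|e\|^2t^2/2$ is convex.
2. Draw an integer $l$ with $|l|\le3R/\sigma$, with probability proportional to
$$\kappa_l=\big[\lambda((l+1)\sigma)-2\lambda(l\sigma)+\lambda((l-1)\sigma)\big]/\sigma .$$
3. Compute the forward-difference gradients of $f$, with step $\sigma^2$, at $y^\pm=y+(l\pm2)\sigma e$. Let $r$ be the one at $y^+$ minus the one at $y^-$. Return $\hat g(x)=|r^\top(x-y-l\sigma e)|/\|r\|$.

If all $\kappa_l$ vanish or $r=0$, any member of $\mathcal G_1$ is returned. Sums of consecutive $\kappa_l$ telescope, so Step 2 can be done by bisection. A call thus costs $\mathcal O(n+\log(R/\sigma))$ evaluations.

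Let $I=\{i:\ |b_i|\le R,\ \omega_i\ge\sqrt\sigma\}$ and $Z=7000(K+nR)$.

**Lemma 8.1** *One can attach to a call of Algorithm 8.1 a random label in $I\cup\{\mathrm{none}\}$ such that each $i\in I$ has probability $\omega_i/Z$, and label $i$ implies*

$$\big|\hat g(x)-|u_i^\top x-b_i|\big|\le Q^{-11}/2\qquad\text{for all }\|x\|\le R .$$

**Proof.** Each $\kappa_l$ is a sum of nonnegative contributions, one from each row and one from the smooth part of $\lambda$. Attribute the call to one of these, with probability proportional to its contribution to the selected $\kappa_l$.

Fix $i\in I$, and let $x_i=y+t_ie$ be the point where the line meets the hyperplane of row $i$. Let $\mathcal E_i$ be the event that the following four conditions hold.

- (a) $|u_i^\top e|\ge1$ and $|u_i^\top y|\le1$.
- (b) $\|e\|,\|y\|\le10\sqrt n$ and $\sum_l\kappa_l\le100(2K+14nR)$.
- (c) Every row $j$ whose hyperplane passes within $30\sqrt n\sigma$ of $x_i$ has $\sin\angle(u_j,u_i)<\sqrt\sigma$.
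- (d) No hyperplane passes within $\sigma^2$ of a point $y+l\sigma e$ with $l$ an integer and $|l|\le3R/\sigma+2$.

Condition (a) has probability greater than $1/5$. Since $\sum_l\kappa_l\le2\sum_j\omega_j|u_j^\top e|+14R\|e\|^2$, Markov's inequality shows that (b) fails with probability at most $3/100$. Given $e$ and $u_i^\top y$, the variable $u_j^\top x_i$ is Gaussian with standard deviation $\sin\angle(u_j,u_i)$. Hence (c) fails with probability at most $30m\sqrt{n\sigma}$. A union bound shows that (d) fails with probability at most $8mR\sigma$. For small $c_0$ we conclude that $\mathbb P(\mathcal E_i)\ge1/10$.

On $\mathcal E_i$ one has $|t_i|\le R+1$, so row $i$ contributes $2\omega_i|u_i^\top e|\ge2\omega_i$ to $\sum_l\kappa_l$. The probability that $\mathcal E_i$ holds and the call is attributed to $i$ is thus at least $\omega_i/Z$. These events are disjoint for different $i$. We define the labels by thinning them, with an independent coin, to probability exactly $\omega_i/Z$.

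Suppose that the label is $i$. Then $|l\sigma-t_i|<\sigma$, so $y^+$ and $y^-$ lie on opposite sides of hyperplane $i$, within $30\sqrt n\sigma$ of $x_i$. Let $\mathcal C\ni i$ be the set of rows whose hyperplanes separate them. By (d) and the smoothness of $\phi$,

$$\Big\|r-2\sum_{j\in\mathcal C}\omega_j\operatorname{sign}(u_j^\top e)\,u_j\Big\|\le4\sigma\|e\|+\sqrt n\sigma^2\le41\sqrt n\,\sigma .$$

Let $u=\operatorname{sign}(u_i^\top e)u_i$. By (c), for each $j\in\mathcal C$ one of $\pm u_j$ is within $2\sqrt\sigma$ of $u$. It must be $\operatorname{sign}(u_j^\top e)u_j$, because $u^\top e\ge1>2\sqrt\sigma\|e\|$.

Dividing by $2\sum_{j\in\mathcal C}\omega_j\ge2\sqrt\sigma$ and normalizing, we obtain $\big\|r/\|r\|-u\big\|=\mathcal O(\sqrt{n\sigma})$. Since $\|x_i\|=\mathcal O(\sqrt nR)$, the error in the statement is $\mathcal O(nR\sqrt\sigma)$. This is at most $Q^{-11}/2$ for small $c_0$. ■

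We will use the following consequence of the relative approximation theorem of Li, Long, and Srinivasan [14]. Consider a suitably measurable class of $[0,1]$-valued functions of pseudo-dimension at most $P$, where $P\ge1$, and let $\nu\in(0,1/2)$. Then $\mathcal O(P\nu^{-1}\log(1/\nu))$ independent samples suffice to ensure, with probability at least $79/80$, that the mean $\bar a$ and the empirical mean $\hat a$ of every function in the class satisfy

$$|\hat a-\bar a|\le(\bar a+\nu)/100 . \tag{10}$$

**Proof of Theorem 1.1(ii).** Take $\theta=0$, so that $\eta=1/10$, and let $Q=C(nKTR)^2$. The dictionary consists of the outputs of $N=\lceil C'nZ\log^3Q\rceil$ independent calls of Algorithm 8.1, where $C'$ is a large absolute constant. Then $V_0=\mathcal O(K\log Q)$, and (3) holds if $C$ is large enough.

Define

$$h^*(x)=\sum_{|b_i|>R}\omega_i|u_i^\top x-b_i|+\sum_{i\in I}\omega_i\,\mathbb E[\hat g(x)\mid\text{label }i].$$

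This function is convex and $K$-Lipschitz. The omitted rows contribute at most $2mR\sqrt\sigma$ on $\Omega$, so Lemma 8.1 gives Assumption 4.2(a). The first sum is affine on the ball of radius $R$. Hence, for almost every $y\in\Omega$ and every $z\in\Omega$,

$$D_{h^*}(z,y)=Z\,\mathbb E\big[1_{\{\text{label}\ne\text{none}\}}D_{\hat g}(z,y)\big].$$

Consider the class formed by $1_{\{\text{label}\ne\text{none}\}}$ and the functions $\frac14 1_{\{\text{label}\ne\text{none}\}}D_{\hat g}(z,y)$ with $\|z-y\|\le2$, taking the gradient to be zero at a kink. For a fixed $\hat g$, whether $D_{\hat g}(z,y)$ exceeds a given threshold is decided by the signs of a bounded number of affine functions of $(z,y)\in\mathbb R^{2n}$. Counting the faces of a hyperplane arrangement shows that the pseudo-dimension is $\mathcal O(n)$.

Apply (10) with $\nu=\xi/(4Z)$. Our $N$ is large enough because $1/\xi=\mathcal O(\log^2Q)$. Give weight $w_i^*=1.02\,Z/N$ to the outputs with a label in $I$, and weight zero to the others. With probability at least $79/80$, we obtain $\|w^*\|_1\le1.1K$ and

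$$D_{h^*}(z,y)-\xi/2\;\le\;\sum_iw_i^*D_{g_i}(z,y)\;\le\;1.1\,D_{h^*}(z,y)+\xi/2$$

for the pairs $(z,y)$ in Assumption 4.2(b). That assumption follows, since $D^*-D_{h^*}$ lies between $\frac12\|z-y\|^2$ and $\frac32\|z-y\|^2$.

By Theorem 6.1, the total number of evaluations, including the sampling, is

$$\mathcal O\left(nT\log Q+n(n+\log m)(K+nR)\log^4Q\right),$$

which is the stated bound.

It remains to count arithmetic operations. Each model is an explicit convex function with $N$ terms, and it is $Q$-Lipschitz on a unit ball as long as the run agrees with the corrected one. A $\xi$-minimizer is found in polynomial time by the ellipsoid method. The Gibbs density is log-concave and can be sampled within total variation distance $Q^{-4}$ in time polynomial in $N$ and $Q$ [16]. Coupling the at most $Q^3$ samples with exact ones adds $1/Q$ to the probability of failure. That probability is at most $3/40+1/80+1/Q\le1/10$. ■

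## 9 Conclusions

For a smooth function plus an $\ell_1$ term, the extra order paid for smoothing in [8] can be avoided, and so can the extra factor of $n$ paid by general weakly convex methods. No knowledge of the rows is needed. The work caused by the kinks is charged to a single entropy budget for the whole run, of order $n\Lambda/\epsilon$ up to a logarithm, while the bound on the number of descent steps grows like $\epsilon^{-2}$.

These are worst case results for exact function values. The constants are large, the difference steps are small, and we make no claim about practical performance. We have not determined the optimal second term in (2), nor whether a deterministic method can attain the same leading term. Our analysis also does not cover $\|F(x)\|_1$ for an arbitrary smooth map $F$, whose components need not lie in a finite-dimensional family.

## References

[1] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Math. Oper. Res.*, 42:330–348, 2017.

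[2] C. Bogani, M. G. Gasparo, and A. Papini. Generating set search methods for piecewise smooth problems. *SIAM J. Optim.*, 20:321–335, 2009.

[3] N. Carlini, M. Jagielski, and I. Mironov. Cryptanalytic extraction of neural network models. In *CRYPTO*, 2020.

[4] D. Davar and G. N. Grapiglia. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165, 2024.

[5] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29:207–239, 2019.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969, 2021.

[7] R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.*, 26:1987–2011, 2016.

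[8] R. Garmanjani and L. N. Vicente. Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization. *IMA J. Numer. Anal.*, 33:1008–1028, 2013.

[9] R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. In *COLT*, 2023.

[10] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper.Res.*, 31:253–266, 2006.

[11] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[12] Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

[13] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[14] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62:516–527, 2001.

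[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2:285–318, 1988.

[16] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*, 2006.

[17] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28:333–354, 2018.

[18] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[19] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 59:69–74, 1996.

[20] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

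[21] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[22] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[23] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.
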